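# A surrogate posterior for spatio-temporal Biot numbers with average error bounded uniformly over experimental designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian inference of the space–time Biot number in the one-dimensional fin equation from noisy point measurements of temperature. We construct an explicit surrogate posterior that needs neither training nor optimisation. Its Kullback–Leibler error, averaged over data drawn from the model, is bounded by a constant that does not depend on the experiment: the number of measurements, their positions, their times and their known Gaussian noise levels are arbitrary. We assume a smooth positive reference temperature and a fixed, untruncated space–time Matérn prior that is sufficiently smooth and pinned at the initial time. The Biot number need not be identifiable.

Consequently, a Metropolis–Hastings chain started from the surrogate and run with exact PDE solves reaches any prescribed average total variation error in a number of steps independent of the experiment. The expected information gain of every experiment is also given by a linearised formula, up to a bounded error. No Gaussian approximation of the posterior has bounded error in this sense, even for one measurement. The proof uses an integration-by-parts formula in which the rough part of the nonlinearity becomes a rotation of the white noise driving the prior.

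## 1 Introduction

Heat transfer between a compressor disc and the surrounding air is described by the Biot number, a function of radius and time that has to be inferred from thermocouple readings. The results inform safety-critical designs, so the accuracy of the inference should be guaranteed before it is run. Experiments make this difficult. A few sensors, read often and precisely, determine many features of the Biot number almost exactly and leave infinitely many others undetermined. The posterior then lies near a curved, infinite-dimensional set.

Deveney, Mueller and Shardlow [1] treat this problem with an adaptively trained neural surrogate and delayed-acceptance Hamiltonian Monte Carlo. They find the Laplace approximation overconfident, and they bound the error of their surrogate posterior in terms of its training loss. That bound involves inverse powers of the noise level and a density ratio with the unknown posterior. Delayed acceptance corrects the stationary distribution, but it leaves open how long the chain must run.

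Other guarantees also depend on the experiment. The spectral gaps of [2] are uniform in the discretisation, for a fixed likelihood. Laplace-based methods are robust to small noise when a finite-dimensional posterior concentrates at a nondegenerate mode [3]. The delayed-acceptance bounds of [4] assume strong log-concavity. For nonlinear coefficient problems, Nickl and Wang [5] and Wang [6] obtain algorithms with cost polynomial in the sample size. They use uniformly scattered measurements, stability estimates and a prior that changes with the sample size. Without a good initialisation, chains can be exponentially slow in related regression models [7]. A space–time absorption coefficient is treated by linear methods in [8], where the Gaussian prior is placed on a linear transform of the solution instead of on the coefficient.

In this work we give a guarantee for the fin equation that holds for all point-measurement experiments at once. Under the assumptions of Section 2, and for a sufficiently smooth prior, our surrogate has bounded average Kullback–Leibler (KL) error. The number of Metropolis–Hastings steps needed to correct it to a given average accuracy is then independent of the amount, placement and precision of the data. We know of no earlier result with this uniformity for a nonlinear coefficient problem with a Gaussian process prior on the coefficient. The results of [5, 6] remain stronger in two respects: they hold for a fixed true parameter, and their cost is polynomial in the accuracy.

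The surrogate is assembled from known ideas. It reveals the unknown gradually, as in stochastic localisation [9]. It guides each step with a linearised likelihood and corrects with exact weights, as in diffusion posterior samplers [10, 11] and guided diffusion bridges [12]. Rotations as directions of differentiation on Wiener space are studied in [13]. Our contributions are the uniform bound and the construction of a rotation adapted to point measurements.

Section 2 specifies the problem and Section 3 describes the method. Section 4 states the results, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Problem specification

After rescaling time and the Biot number, the fin equation of [1] reads

$$\partial_tu=\partial_x^2u+\frac{c_2}{x}\partial_xu-\mathrm{Bi}(t,x)\,u\qquad\text{on }\Omega=(0,T)\times(a,b),\tag{2.1}$$

with $0<a<b$ and fixed initial and Dirichlet data. We write $\mathrm{Bi}=\overline{\mathrm{Bi}}-B$, where $\overline{\mathrm{Bi}}$ is the prior mean, and denote the solution by $u(B)$.

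**Assumption 2.1.** The functions $\overline{\mathrm{Bi}}$ and $\bar u=u(0)$ are smooth on $\bar\Omega$, and $\bar u>0$ there.

For example, the initial and boundary data of the simulation study in [1] are covered by $\bar u=x$ and $\overline{\mathrm{Bi}}=c_2/x^2$.

Let $\mathbb T$ be a circle containing $[a,b]$, and let $\mathcal O=(0,T)\times\mathbb T$. Fix $\gamma,\nu,\kappa>0$ and an integer $m\ge8$, and put

$$A=\partial_t+\nu(\kappa^2-\partial_x^2),\qquad\mathcal D=\gamma^{-1}A^m,\qquad s=2m.$$

The prior is the diffusion-based Matérn field of [14], started from rest:

$$\mathcal DB=\text{white noise on }\mathcal O,\qquad B=0\text{ for }t\le0.\tag{2.2}$$

The initial Biot number is thus known, as it is when the disc starts from a known steady state. Let $\mathcal K$ be the solution operator of (2.2), with singular value decomposition $\mathcal Ke_k=\mu_k\phi_k$ in $L^2(\mathcal O)$, where $\mu_1\ge\mu_2\ge\dots$. The coefficients of $B$ in the basis $(\phi_k)$ are independent $N(0,\mu_k^2)$ variables.

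An *experiment* consists of any $N\ge1$, any points $z_1,\dots,z_N\in\bar\Omega$ and any noise levels $\sigma_i>0$. Dividing each reading by its noise level, we write the data as

$$y=\mathcal G(B)+\epsilon,\qquad\mathcal G(B)_i=u(B)(z_i)/\sigma_i,\qquad\epsilon\sim N(0,I),\tag{2.3}$$

with $\epsilon$ independent of $B$. The total precision is $\Lambda=\sum_i\sigma_i^{-2}$. Expectations $\mathbb E$ refer to the joint law of the unknown and the data.

## 3 Methodology

The method has three stages:

1. Split the prior into independent layers of rapidly decreasing size.
2. Draw each layer from a Gaussian model, linearised at the sum of the earlier layers.
3. Use the result as a Metropolis–Hastings proposal.

### 3.1 Prior decomposition

Choose $\delta_0\in(0,\tfrac12]$ and set $\delta_{j+1}=\delta_j^{3/2}$. Let $J\ge0$ be the least integer with $\delta_J\le1/\Lambda$, so that $J=O(\log\log(\Lambda+16))$. Define covariance operators by

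$$\mathcal C_j\phi_k=\min(\mu_k,\delta_j)^2\phi_k\quad(0\le j\le J),\qquad\mathcal C_{J+1}=0.$$

We realise the prior as the endpoint $B=B_{J+1}$ of a path $(B_0,\dots,B_{J+1})$. The field $B_0$ has independent centred Gaussian coefficients with variances $(\mu_k^2-\delta_0^2)_+$. The increments $B_{j+1}-B_j\sim N(0,\mathcal C_j-\mathcal C_{j+1})$ are independent of $B_0$ and of each other. We write $\psi^y$ for the posterior law of the path. Its last marginal is the posterior of $B$.

### 3.2 Surrogate approximation

Let $\mathcal N(\cdot\,;\cdot,\cdot)$ denote the Gaussian density on $\mathbb R^N$, and set

$$\mathcal G_j(B)=\mathcal G(B_j)+\mathcal G'(B_j)(B-B_j),\qquad S_{j,i}=I+\mathcal G'(B_j)\,\mathcal C_i\,\mathcal G'(B_j)^*.$$

**Algorithm 1.** Draw $B_0$ from its prior. For $j=0,\dots,J$, draw $B_{j+1}$ from its conditional law given $(B_j,y)$ in the model $y=\mathcal G_j(B)+\epsilon$.

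Each of these laws is Gaussian. Its density relative to the prior transition is proportional to $\mathcal N(y;\mathcal G_j(B_{j+1}),S_{j,j+1})$. The *surrogate posterior* $\hat\psi^y$ is the law of the resulting path.

### 3.3 Correcting the surrogate using Metropolis–Hastings

Multiplying the transition densities gives

$$w:=\frac{d\psi^y}{d\hat\psi^y}\propto\mathcal N(y;\mathcal G(B),I)\prod_{j=0}^J\frac{\mathcal N(y;\mathcal G(B_j),S_{j,j})}{\mathcal N(y;\mathcal G_j(B_{j+1}),S_{j,j+1})}.$$

We start a chain from $\hat\psi^y$, propose independently from $\hat\psi^y$, and accept with probability $\min(1,w_{\rm proposed}/w_{\rm current})$. The chain leaves $\psi^y$ invariant. We denote its law after $k$ steps by $\psi_k^y$.

One step takes $O(N(J+1))$ linear parabolic solves, together with Gaussian sampling and matrix algebra. The $O(\delta_J^{-3/s})$ singular pairs with $\mu_k>\delta_J$ are computed once. We treat all these operations as exact.

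## 4 Main results

From now on, constants $C$ depend only on (2.1), its data and the prior. They never depend on the experiment or on $\delta_0$. Put $I_0=\sum_k\log_+(\mu_k/\delta_0)$, which is at most $C\delta_0^{-3/s}$.

**Theorem 4.1.** There is an absolute constant $m_0$ with the following property. Let Assumption 2.1 hold, and let the prior be (2.2) with $m\ge m_0$. Then, for every experiment and every $\delta_0\in(0,\frac12]$,

$$\mathbb E\,\mathrm{KL}\big(\psi^y(\cdot\mid B_0)\,\big\|\,\hat\psi^y(\cdot\mid B_0)\big)\le C\delta_0^{1/2},\tag{4.1}$$

$$\mathbb E\,\mathrm{KL}\big(\psi^y\,\big\|\,\hat\psi^y\big)\le I_0+C\delta_0^{1/2}.\tag{4.2}$$

**Theorem 4.2.** Under the assumptions of Theorem 4.1, the following hold for every experiment.

1. For $\delta_0=\frac12$, the stationary acceptance rate, averaged over $y$, is at least $1/C$.
2. For $\varepsilon\in(0,1)$ and $\delta_0=\varepsilon^2/C$, we have $\mathbb E\|\psi_k^y-\psi^y\|_{\rm TV}\le\varepsilon$ whenever $k\ge\exp(C\varepsilon^{-3/m})$.

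The next result concerns the expected information gain $I(B;y)$, the mutual information between the unknown and the data. It is often approximated by Laplace asymptotics [15]. Consider instead the criterion

$$\mathcal I=\frac12\sum_{j=0}^{J-1}\mathbb E\log\frac{\det S_{j,j}}{\det S_{j,j+1}},$$

which involves only prior draws and linearisations.

**Theorem 4.3.** Under the assumptions of Theorem 4.1, every experiment satisfies

$$-C\delta_0^{1/4}\le I(B;y)-\mathcal I\le I_0+C\delta_0^{1/4}.$$

For fixed $\delta_0$, a maximiser of $\mathcal I$ over any family of experiments is therefore optimal up to a bounded number of nats. Finally, Theorem 4.1 fails for the Laplace approximation, and for every other Gaussian approximation.

**Proposition 4.4.** Let Assumption 2.1 hold, let $N=1$ and fix $z_1\in\Omega$. For any Gaussian measures $\mathsf N^{y,\sigma_1}$ depending measurably on $y$, we have $\mathbb E\,\mathrm{KL}(\mathrm{Law}(B\mid y)\,\|\,\mathsf N^{y,\sigma_1})\to\infty$ as $\sigma_1\to0$.

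Here is an informal account of the proof of Theorem 4.1. To compare the true and linearised laws of a layer, we shift that layer while holding the data fixed. In the linearised model this is done by a Cameron–Martin shift $h$ of $B$, whose effect $\dot u$ on the temperature is absorbed by the noise.

In the true model, the shift with effect $\dot u$ contains derivatives of the random temperature and is too rough to be a Cameron–Martin vector. Because the measurements are pointwise, we may instead produce the effect $e^X\dot u$, with $X$ uniformly small, at a cost independent of the experiment. We choose $X$ so that the rough part of the required shift is, up to a Hilbert–Schmidt error, a rotation of white noise. Rotations preserve the prior.

## 5 Closing remarks

For the fin equation with a sufficiently smooth prior of the form (2.2), no choice of sensors or noise levels can make the average error of Algorithm 1 unbounded. This is an a priori guarantee of the kind sought in [1], although that work uses a separable prior and also infers the noise level.

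Our bounds are averages over the model's own data, and they exclude discretisation error. We have not computed $m_0$ or $C$, and the dependence on $\varepsilon$ in Theorem 4.2 is not polynomial. Lemma A.2 uses the fact that there is one space dimension. Extensions to higher dimensions and to a fixed true Biot number remain open.

## Appendix A: Proof of the uniform bounds

### A.1 Notation

Write $\partial=\partial_x$ and $P=\partial_t+\kappa^2-\partial^2$. On $\mathbb R\times\mathbb T$, let $\zeta=(\tau,\xi)$ be the Fourier variable, and set $\lambda=\kappa^2+\xi^2$ and $\langle\zeta\rangle=(\tau^2+\lambda^2)^{1/4}$. Integrals over $\zeta$ include the sum over $\xi$. Note that

$$\int\langle\zeta\rangle^{-4}\,d\zeta<\infty.\tag{A.1}$$

The parabolic Sobolev space $H^k$ has norm $\|F\|_k=\|\langle\zeta\rangle^k\mathcal FF\|_{L^2}$, where $\mathcal F$ is the Fourier transform. On $\mathcal O$ and $\Omega$ we use the spaces of restrictions. For even $k$, an equivalent norm is $\sum_{2i+j\le k}\|\partial_t^i\partial^jF\|_0$, and $H_0^k$ is the subspace on which $\partial_t^iF(0,\cdot)=0$ for $i<k/2$.

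Higher-order reflection gives extension operators that are bounded for $0\le k\le s+2$. We extend functions from $\Omega$ to $\mathcal O$ by a fixed such operator acting in $x$, which preserves $H^k_0$. Elements of $L^2(\mathcal O)$ are extended by zero before a Fourier multiplier is applied. The multiplier $\mathcal D^{-1}$ is causal and restricts to $\mathcal K$, which is an isomorphism from $L^2(\mathcal O)$ to $H_0^s(\mathcal O)$.

By (A.1), $\|F\|_\infty\le C\|\mathcal FF\|_{L^1}\le C\|F\|_2$. Young's convolution inequality and comparison of weights give, for $n>0$ and $0\le i\le j\le k\le s+2$,

$$\|FG\|_k\le C(\|F\|_2\|G\|_k+\|F\|_k\|G\|_2),\qquad\|F\|_j\le C(n^{j-i}\|F\|_i+n^{j-k}\|F\|_k).\tag{A.2}$$

Put $\mathcal D_1=2m\nu\gamma^{-1}\partial A^{m-1}$. Then

$$\begin{aligned}\|\mathcal D(WF)-W\mathcal DF+(\partial W)\mathcal D_1F\|_0&\le C(\|W\|_s\|F\|_2+\|W\|_4\|F\|_{s-2}),\\ \|\mathcal D(WG)-W\mathcal DG\|_0&\le C(\|W\|_s\|G\|_2+\|W\|_3\|G\|_{s-1}),\\ \|\mathcal D(G^2)-2G\mathcal DG\|_0&\le C\|G\|_3\|G\|_{s-1}.\end{aligned}\tag{A.3}$$

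Indeed, expand the polynomial symbol of $\mathcal D$ at $\zeta+\zeta'$. The three bilinear remainders have symbols bounded by constant multiples of

$$\langle\zeta\rangle^s+\langle\zeta\rangle^2\langle\zeta'\rangle^{s-2},\qquad\langle\zeta\rangle^s+\langle\zeta\rangle\langle\zeta'\rangle^{s-1},\qquad\langle\zeta\rangle^{s-1}\langle\zeta'\rangle+\langle\zeta\rangle\langle\zeta'\rangle^{s-1},$$

and Young's inequality applies. These estimates pass to $\mathcal O$ and $\Omega$ by extension.

A torus has $O(n^3)$ frequencies with $\langle\zeta\rangle\le n$. By periodic extension, the $i$-th singular value of the embedding $H^{k+j}(\mathcal O)\to H^k(\mathcal O)$ is therefore $O(i^{-j/3})$. We use three consequences:

- $\mu_k\le Ck^{-s/3}$.
- The embedding with $j=2$ is Hilbert–Schmidt, so $B\in H_0^{s-2}$ almost surely.
- $H^8(\mathcal O)$ has an orthonormal basis $(f_i)$ with $\sum_i\|f_i\|_4<\infty$.

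### A.2 Preparatory theory

#### A.2.1 Estimates for the PDE

Let $\mathcal L_B=\partial_t-\partial^2-(c_2/x)\partial+\overline{\mathrm{Bi}}-B$, and let $\mathcal L_B^{-1}$ be its inverse on $\Omega$ with zero initial and boundary values. We write $K(B)$ for any bound of the form $\exp(C(1+\|B\|_{s-2}))$.

**Lemma A.1.** Let $B\in H_0^{s-2}$ and let $k\in[2,s]$ be even. Whenever the right-hand sides are finite, $\mathcal L_B^{-1}$ maps $H_0^k$ to $H_0^{k+2}$, and

$$\|\mathcal L_B^{-1}F\|_{k+2}\le K(B)(1+\|B\|_k)\|F\|_k,$$

$$\|u(B)^{\pm1}\|_s\le K(B),\qquad\|u(B)^{\pm1}\|_{s+2}\le K(B)(1+\|B\|_s)^4.$$

The map $u:H_0^{s-2}\to H^s$ is $C^1$, with

$$u(B+h)-u(B)=\mathcal L_B^{-1}\big(h\,u(B+h)\big),\qquad u'(B)h=\mathcal L_B^{-1}\big(h\,u(B)\big).\tag{A.4}$$

*Proof.* The inverse of $\partial_t-\partial^2-(c_2/x)\partial$ is bounded from $H_0^k$ to $H_0^{k+2}$ for every even $k\ge0$ [16, §7.1.3, Theorems 5 and 6]. The energy estimate gives $\|\mathcal L_B^{-1}F\|_0\le K(B)\|F\|_0$. Moving the zero-order term to the right-hand side and inducting on $k$ proves the first bound.

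Subtracting equations gives the first identity in (A.4), and also $u(B)=\bar u+\mathcal L_B^{-1}(B\bar u)$. These imply the bounds on $u$ and its differentiability.

The comparison principle gives $u\ge e^{-T\|B\|_\infty}\bar u$, so $\|1/u\|_2\le K(B)$. Applying $\partial_t$ and $\partial^2$ to $1/u$ shows that $\|1/u\|_{k+2}\le C(1+\|1/u\|_k)^3(1+\|u\|_{k+2})^2$. Induction completes the proof. ∎

#### A.2.2 An almost antisymmetric operator

Put $\Theta(\tau,\lambda)=(\tau^2+\lambda^2)(\tau^2+\nu^2\lambda^2)^m$ and

$$q(\tau,\lambda)=\Theta(\tau,\lambda)\int_\lambda^\infty\frac{2\tau\,d\lambda'}{(\tau^2+\lambda'^2)\,\Theta(\tau,\lambda')}.$$

This function is odd in $\tau$, homogeneous of degree zero, and smooth on $\{\lambda\ge0\}\setminus\{0\}$. Let $R$ be the bounded real operator with symbol $iq$, and define

$$M=-2\partial\big[P^{-1}(1+R)+m\nu A^{-1}R\big],\qquad\mathcal A_W\eta=\big(W\,R\eta+(\partial W)\,M\eta\big)\big|_{\mathcal O}.$$

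**Lemma A.2.** For real $W\in H^4(\mathcal O)$, the operator $\mathcal A_W$ on $L^2(\mathcal O)$ satisfies

$$\|\mathcal A_W\|+\|\mathcal A_W+\mathcal A_W^*\|_{\rm HS}\le C\|W\|_4.$$

*Proof.* The operator norm bound is immediate. For the other bound, extend $W$ and work on $\mathbb R\times\mathbb T$, since compression cannot increase the Hilbert–Schmidt norm.

The symbol of $M$ satisfies

$$2\operatorname{Re}M(\zeta)=-4\xi\left(\frac{\tau-\lambda q}{\tau^2+\lambda^2}-\frac{m\nu^2\lambda q}{\tau^2+\nu^2\lambda^2}\right)=2\xi\,\partial_\lambda q=\partial_\xi q.\tag{A.5}$$

The middle equality is $\partial_\lambda q=q\,\partial_\lambda\log\Theta-2\tau/(\tau^2+\lambda^2)$.

Up to a constant factor, the Fourier kernel of $\mathcal A_W+\mathcal A_W^*$ is

$$\mathcal FW(\theta)\Big[q(\zeta)-q(\zeta')+(\xi'-\xi)\big(M(\zeta)+\overline{M(\zeta')}\big)\Big],\qquad\theta=\zeta'-\zeta.$$

Homogeneity gives $|\partial_\tau^i\partial_\xi^jq|\le C\langle\zeta\rangle^{-2i-j}$ and $|\partial_\tau^i\partial_\xi^jM|\le C\langle\zeta\rangle^{-1-2i-j}$ for $i,j\le2$. If $\langle\theta\rangle$ is at most a small multiple of $\langle\zeta\rangle$, Taylor's formula and (A.5) bound the bracket by $C\langle\theta\rangle^3\langle\zeta\rangle^{-2}$. Otherwise the bracket is at most $C\langle\theta\rangle$, which gives the same bound. By (A.1), the squared $L^2$ norm of the kernel is at most $C\|W\|_3^2$. ∎

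#### A.2.3 Integration by parts

Let $\Xi=(\alpha,\eta)$ be a standard cylindrical Gaussian on $\mathfrak h=\mathbb R^r\times L^2(\mathcal O)$. Let $\iota$ map $\mathfrak h$ linearly into a Hilbert space $\mathcal E$, with $\|\iota\|_{\rm HS}\le C$, and put $Z=\iota\Xi$.

For a bounded operator $\mathcal A$, the Gaussian element $\iota(0,\mathcal A\eta)$ has second moment at most $C\|\mathcal A\|^2$. For a random $W=\sum_iW_if_i\in H^8$, we define

$$\iota(0,\mathcal A_W\eta)=\sum_iW_i\,\iota(0,\mathcal A_{f_i}\eta).\tag{A.6}$$

The series converges absolutely, because $|W_i|\le\|W\|_8$ and $\sum_i\|\mathcal A_{f_i}\|<\infty$.

**Lemma A.3.** Let $W:\mathcal E\to H^8(\mathcal O)$ and $V:\mathcal E\to L^2(\mathcal O)$ be bounded $C^1$ maps with bounded derivatives, evaluated below at $Z$. There is a random variable $\Delta$ such that

$$\mathbb E\big[\Phi'(Z)\,\iota(0,\mathcal A_W\eta+V)\big]=\mathbb E[\Phi(Z)\Delta]$$

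for every $\Phi\in C^1(\mathcal E)$ with $\Phi$ and $\Phi'$ of at most exponential growth. Moreover,

$$\mathbb E\Delta^2\le C\sup_{\mathcal E}\big(\|W\|^2+\|W'\|^2\big)+C\,\mathbb E\big(\|V\|^2+\|V'\|^2\big).$$

*Proof.* The field $V$ has a Gaussian divergence $\Delta_V$ with $\mathbb E\Delta_V^2\le\mathbb E\|V\|^2+\mathbb E\|V'\iota\|_{\rm HS}^2$ [17, Proposition 1.3.1].

Let $\Pi_l$ project onto the span of $e_1,\dots,e_l$. By finite-dimensional integration by parts, the field $\Pi_l\mathcal A_{f_i}\Pi_l\eta$ has divergence

$$\langle\Pi_l\mathcal A_{f_i}\Pi_l\eta,\eta\rangle-\operatorname{tr}(\Pi_l\mathcal A_{f_i}\Pi_l).$$

This depends only on the symmetric part of $\mathcal A_{f_i}$. By Lemma A.2 it converges in mean square to a variable $\Delta_i$ with $\mathbb E\Delta_i^2\le C\|f_i\|_4^2$. The images of the fields under $\iota$ also converge in mean square, since $\iota$ is Hilbert–Schmidt. Hence $\mathbb E[\Phi'(Z)\iota(0,\mathcal A_{f_i}\eta)]=\mathbb E[\Phi(Z)\Delta_i]$.

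Apply this identity to $\Phi W_i$ and sum over $i$. The result is

$$\Delta=\Delta_V+\sum_i\big(W_i\Delta_i-W_i'\,\iota(0,\mathcal A_{f_i}\eta)\big),$$

and the estimate follows from $\sum_i\|f_i\|_4<\infty$. ∎

### A.3 Estimates for one layer

Nothing in this section involves the measurement points or the noise levels. Fix $j<J$ and write

$$\delta=\delta_j,\quad\delta'=\delta^{3/2},\quad n=(\delta')^{-1/s},\quad\hat B=B_j,\quad\hat u=u(\hat B),\quad B'=B-\hat B.$$

The notation $F\lesssim G$ means $F\le Cn^cG$, where **the exponent $c$ is absolute**; in particular it does not depend on $m$. Only finitely many exponents occur. We choose $m_0\ge8$ to be at least three times the largest, so that always $n^c\le\delta^{-1/4}$.

Let $r=\#\{k:\mu_k>\delta'\}\le Cn^3$. Define $\mathcal K_*e_k=\min(\mu_k,\delta')\phi_k$ and, for $g=(d,g_2)\in\mathfrak h$,

$$h_g=\sum_{k\le r}\big(\min(\mu_k,\delta)^2-\delta'^2\big)^{1/2}d_k\phi_k+\mathcal K_*g_2.$$

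Then $B'=h_\Xi$, where $\Xi=(\alpha,\eta)$ is independent of $\hat B$ and $\alpha$ parametrises the layer $B_{j+1}-B_j$. For $|g|\le1$, comparison of coefficients and (A.2) give

$$\|h_g\|_0\le\delta,\qquad\|h_g\|_s\le C,\qquad\|h_g\|_{10}\le Cn^{10}\delta,\qquad\|\mathcal K_*^{-1}h_g\|_0\le\delta^{-1/2}.\tag{A.7}$$

Put $Y=P^{-1}(1+R)\eta$ and $\eta_*=\mathcal DB'-\eta$. The latter lies in the span of $e_1,\dots,e_r$, and $\mathbb E\|\eta_*\|_0^2\le2r$. Let $Z=\iota\Xi=(\alpha,\eta_*,B',Y)$, with

$$\|Z\|^2=n^{-3}\big(|\alpha|^2+\|\eta_*\|_0^2\big)+(n^{10}\delta)^{-2}\|B'\|_8^2+\|B'\|_{s-2}^2+\|Y\|_{L^2(\mathbb R\times\mathbb T)}^2.$$

Let $\mathcal E$ be the completion of $\iota\mathfrak h$ in this norm. By (A.1), (A.7) and the Hilbert–Schmidt embeddings, $\|\iota\|_{\rm HS}\le C$.

Set $R_*=1+(\log(1/\delta))^{2/3}$, so that $e^{CR_*}\lesssim1$. Call $\hat B$ *good* if

$$\|\hat B\|_{s-2}\le R_*,\qquad\|\hat B\|_s\le n^2R_*,\qquad\delta\le\delta_*,$$

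where $\delta_*>0$ is a small constant fixed below. We have $\mathbb E\|\hat B\|_{s-2}^2\le C$ and $\mathbb E\|\hat B\|_s^2\le Cr$. Gaussian concentration therefore gives

$$\mathbb P\big(\hat B\text{ is not good, or }\|Z\|>R_*\big)\le C_p\delta^p\qquad\text{for every }p>0.\tag{A.8}$$

**Proposition A.4.** Let $g=(d,g_2)$ be a measurable function of $\hat B$ with $|g|\le1$, and put $\dot u=u'(\hat B)h_g$. There are a random variable $\Delta$ and a random continuous function $\Gamma$, both determined by $(\hat B,\Xi)$, such that

$$\mathbb E\Delta^2+\mathbb E\|\Gamma-1\|_\infty^2\lesssim\delta$$

and the following holds. For any points $z_i\in\bar\Omega$ and any $\Phi\in C_b^1(\mathbb R^r\times\mathbb R^N)$, evaluated at $(\alpha,(u(B)(z_i))_i)$,

$$\mathbb E\Big[d\cdot\nabla_\alpha\Phi+\sum_i\Gamma(z_i)\dot u(z_i)\,\partial_{r+i}\Phi\Bigm|\hat B\Big]=\mathbb E\big[\Phi\,(\langle g,\Xi\rangle+\Delta)\bigm|\hat B\big].\tag{A.9}$$

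*Proof.* Write $h=h_g$. In Steps 1–3, $\hat B$ is good and $Z$ ranges over the ball $\|Z\|<3R_*$ in the complexification of $\mathcal E$.

*Step 1: small fields.* For $s-2\le k\le s+2$, put $|F|_k=\|F\|_8+\delta'\|F\|_k$. By (A.2), $|FG|_k\le C|F|_k|G|_k$, and for $k\ge s$ we have $|\partial F|_{k-1}+|PF|_{k-2}\lesssim|F|_k$. Also $|h|_s+|B'|_{s-2}\lesssim\delta$.

Define $\mathcal TF=\hat u^{-1}\mathcal L_{\hat B}^{-1}(\hat uF)$ and $\hat\beta=c_2/x+2\partial\hat u/\hat u$, both extended to $\mathcal O$. Lemma A.1 gives $\|\hat\beta\|_s\lesssim1$ and $|\mathcal TF|_{k+2}\lesssim|F|_k$ for $k=s-2$ and $k=s$. On $\Omega$,

$$\mathcal L_{\hat B}(\hat uF)=\hat u\,(\partial_t-\partial^2-\hat\beta\partial)F.\tag{A.10}$$

Let $\omega=\mathcal Th$, so that $\dot u=\hat u\omega$ and $|\omega|_{s+2}\lesssim\delta$.

For $\delta_*$ small, a Neumann series solves $v=\mathcal T((1+v)B')$, with $|v|_s\lesssim\delta$. For real $Z$, uniqueness gives $u(B)=\hat u(1+v)$. Put $\beta=\hat\beta+2\partial v/(1+v)$, extended by zero outside $\mathcal O$. Then $\|\beta\|_\infty+\|\partial\beta\|_\infty\lesssim1$.

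Let $\Pi$ be the Fourier projection onto $\langle\zeta\rangle>n$, and define

$$X=\mathcal D^{-1}\Pi\big[Y+P^{-1}\partial(\beta Y)\big].$$

Then $\|X\|_s\lesssim1$ and $\|X\|_8\le n^{8-s}\|X\|_s$, so $|X|_s\lesssim\delta$. Finally, set

$$\chi=\frac{e^X}{1+v},\quad W=\chi\omega,\quad U=2\chi\,\partial\omega+W\hat\beta,\quad F=PX-B',\quad G=\partial X.$$

For $\delta_*$ small, these are holomorphic functions of $Z$ satisfying

$$|\chi-1|_s+|W|_s+|U|_s+|F|_{s-2}+|G|_{s-1}\lesssim\delta.\tag{A.11}$$

*Step 2: the shift of $B$.* Define

$$\tilde h=\chi h+WF-UG-WG^2-\kappa^2WX.$$

By (A.10) and the product rule,

$$\mathcal L_B(\hat u\omega e^X)=\hat ue^X\big[h-2(\partial\omega)G+\omega(F-\kappa^2X-\hat\beta G-G^2)\big]=u(B)\tilde h.$$

The function $\omega$ has zero initial and boundary values. Thus, for real $Z$,

$$u'(B)\tilde h=e^X\dot u.\tag{A.12}$$

*Step 3: the shift of the white noise.* We claim that

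$$\tilde h-h=\mathcal K_*(\mathcal A_W\eta+V),\tag{A.13}$$

where $V$ is a holomorphic $L^2(\mathcal O)$-valued function of $Z$ with $\|V\|_0\lesssim\delta^{1/2}$.

Suppose first that $Z=\iota(\alpha,\eta)$ with $\eta\in L^2(\mathcal O)$. Then $X\in H^{s+2}$ and $\tilde h\in H_0^s$. Apply (A.3) to $WF$, $UG$ and $WG^2$, and apply (A.2) to $(\chi-1)h$ and $WX$. This gives

$$\mathcal D(\tilde h-h)=W\mathcal DF-(\partial W)\mathcal D_1F-(U+2WG)\mathcal DG+V_0.\tag{A.14}$$

The remainder $V_0$ is built from bounded multilinear maps of the fields in Step 1. It therefore extends holomorphically to the whole ball, with $\|V_0\|_0\lesssim\delta^2/\delta'=\delta^{1/2}$.

Since $PY=(1+R)\eta$, the function $F$ is the restriction to $\mathcal O$ of

$$\mathcal D^{-1}\Big[R\eta+\partial(\beta Y)-(1-\Pi)\big(PY+\partial(\beta Y)\big)-\eta_*\Big].$$

The operators $\partial A^{-1}$, $\partial A^{-1}\partial$ and $\partial P^{-1}\partial$ are bounded on $L^2$. The operators $(1-\Pi)P$ and $(1-\Pi)\partial$ have norm $\lesssim1$. Consequently

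$$\mathcal DF\equiv R\eta+\beta\,\partial Y,\qquad\mathcal D_1F\equiv2m\nu\,\partial A^{-1}R\eta,\qquad\mathcal DG\equiv\partial Y,$$

where $\equiv$ means equality up to a holomorphic $L^2$-valued function of $Z$ with norm $\lesssim1$. In (A.14), these errors are multiplied by functions with supremum norm $\lesssim\delta$.

Differentiating $W=\omega e^X/(1+v)$ gives

$$U+2WG=2\partial W+W\beta.$$

The two terms $W\beta\,\partial Y$ in (A.14) therefore cancel. What remains is

$$\mathcal D(\tilde h-h)=WR\eta-2(\partial W)\big[\partial Y+m\nu\,\partial A^{-1}R\eta\big]+V_1=\mathcal A_W\eta+V_1,$$

with $V_1$ holomorphic and $\|V_1\|_0\lesssim\delta^{1/2}$. Since $\|\tilde h-h\|_0\lesssim\delta^2$, the claim holds with

$$V=V_1+\sum_{k\le r}\Big(\frac1{\delta'}-\frac1{\mu_k}\Big)\langle\tilde h-h,\phi_k\rangle e_k.\tag{A.15}$$

For white noise $\eta$, apply (A.13) to $\Pi_l\eta$ and let $l\to\infty$. The maps $\tilde h$, $W$ and $V$ are continuous in $Z$. By dominated convergence, $\sum_i\|\iota(0,\mathcal A_{f_i}(\eta-\Pi_l\eta))\|\to0$ in mean. Hence (A.13) holds almost surely on $\{\|Z\|<3R_*\}$, with the interpretation (A.6).

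*Step 4: localisation.* For good $\hat B$, take a smooth cutoff $\vartheta(Z)\in[0,1]$ with $\|\vartheta'\|\le C$, equal to one for $\|Z\|\le R_*$ and to zero for $\|Z\|\ge2R_*$. For other $\hat B$, take $\vartheta=0$. Consider the vector field

$$g+\Big(0,\ \mathcal A_{\vartheta W}\eta+\vartheta V-(1-\vartheta)\mathcal K_*^{-1}h\Big).$$

It moves $\alpha$ by $d$. By (A.13) it moves $B'$ by $\vartheta\tilde h$. By (A.12) it therefore moves $u(B)$ by $\Gamma\dot u$, where $\Gamma=\vartheta e^X$.

The constant field $g$ has divergence $\langle g,\Xi\rangle$. Apply Lemma A.3 to the other part, conditionally on $\hat B$; Lemma A.1 supplies the growth condition on the test function. This proves (A.9).

Cauchy's estimate gives $\|W'\|\lesssim\delta$ and $\|V'\|\lesssim\delta^{1/2}$ on the support of $\vartheta$. By (A.7) and (A.8), the term $(1-\vartheta)\mathcal K_*^{-1}h$ contributes $O(\delta^{p-1})$ to $\mathbb E\Delta^2$ for every $p$. Thus $\mathbb E\Delta^2\lesssim\delta$.

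Finally, $\Gamma$ is uniformly bounded, and $\|\Gamma-1\|_\infty\lesssim\delta$ when $\vartheta=1$. Another use of (A.8) completes the proof. ∎

The next lemma controls the linearisation error. We now let $v$ denote the extension of $u(B)/\hat u-1$ for every outcome, which agrees with Step 1.

**Lemma A.5.** Let $\ell$ be a bounded linear functional on $H_0^{s-2}(\mathcal O)$, depending measurably on $\hat B$, with $|\ell(\mathcal K_*f)|\le\|f\|_0$ for all $f$. Then $\mathbb E\,\ell(vB')^2\lesssim\delta$.

*Proof.* Write $\ell(\mathcal K_*f)=\langle g_0,f\rangle$ with $\|g_0\|_0\le1$. Put $\mathcal B_v=v-2m\nu(\partial v)\partial A^{-1}$, so that $\|\mathcal B_v\|\le C\|v\|_4$.

For arbitrary $v\in H^s$ and $\eta\in L^2$, the first line of (A.3) and the finite-rank correction in (A.15) give

$$\|\mathcal K_*^{-1}(vB')-\mathcal B_v\eta\|_0\le\|\mathcal B_v\eta_*\|_0+C|v|_s|B'|_{s-2}/\delta'\lesssim\delta^{-1/2}|v|_s\|Z\|.$$

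Expanding $v$ in the basis $(f_i)$ yields

$$|\ell(vB')|\lesssim|v|_s\Big(\delta^{-1/2}\|Z\|+\sum_i|\langle\mathcal B_{f_i}^*g_0,\eta\rangle|\Big).$$

Approximating by $\Pi_l\eta$ along a subsequence extends this inequality to white noise, simultaneously for all $v$. We may therefore insert the random $v$.

Given $\hat B$, each summand is the modulus of a centred Gaussian with standard deviation at most $C\|f_i\|_4$. The sum thus has bounded moments of every order, as does $\|Z\|$. Outside the event in (A.8) we have $|v|_s\lesssim\delta$, which gives the required bound. On that event, use $|v|_s\le K(\hat B)K(B)$, Gaussian tails and Hölder's inequality. ∎

### A.4 Proof of the main results

**Proof of Theorem 4.1.** Fix $j<J$ and condition on $\hat B=B_j$. Define $\mathsf G:\mathfrak h\to\mathbb R^N$ by $\mathsf Gg=\mathcal G'(\hat B)h_g$. By (A.4),

$$y-\mathcal G(\hat B)=\mathsf G\Xi+\rho+\epsilon,\qquad\rho=\mathcal G'(\hat B)(vB').$$

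The linearised model omits $\rho$. Its conditional density $\hat p(\alpha\mid y)$ is Gaussian, and its covariance $\Sigma$ is the leading $r\times r$ block of $(I+\mathsf G^*\mathsf G)^{-1}$. The true density $p(\alpha\mid y)$ is positive and $C^1$, by Lemma A.1 and dominated convergence.

Let $d$ be a column of $\Sigma^{1/2}$, and put $g=(I+\mathsf G^*\mathsf G)^{-1}(\Sigma^{-1}d,0)$. This vector does not depend on $y$, and it satisfies

$$g=(d,g_2),\qquad|g|^2+|\mathsf Gg|^2=1,\qquad\langle\mathsf Gg,\mathsf G(0,f)\rangle=-\langle g_2,f\rangle.\tag{A.16}$$

The linearised posterior mean of $\Xi$ is $(I+\mathsf G^*\mathsf G)^{-1}\mathsf G^*(y-\mathcal G(\hat B))$. Hence

$$-d\cdot\nabla_\alpha\log\hat p=\langle g,\Xi\rangle-\langle\mathsf Gg,\epsilon\rangle-\langle\mathsf Gg,\rho\rangle.\tag{A.17}$$

By (A.16), Lemma A.5 applies to $\ell(F)=\langle\mathsf Gg,\mathcal G'(\hat B)F\rangle$. Thus $\mathbb E\langle\mathsf Gg,\rho\rangle^2\lesssim\delta$.

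For the true score, apply (A.9), with $\epsilon$ fixed, to a smooth compactly supported function of $(\alpha,y)$. The derivative in $y_i$ has coefficient $\Gamma(z_i)(\mathsf Gg)_i$, which is independent of $\epsilon$. Integrating these derivatives by parts in $\epsilon$ gives

$$-d\cdot\nabla_\alpha\log p=\mathbb E\Big[\langle g,\Xi\rangle+\Delta-\sum_i\Gamma(z_i)(\mathsf Gg)_i\epsilon_i\Bigm|\alpha,y,\hat B\Big].$$

Subtract (A.17), which is a function of $(\alpha,y,\hat B)$. Jensen's inequality and $|\mathsf Gg|\le1$ give

$$\mathbb E\,|d\cdot\nabla_\alpha\log(p/\hat p)|^2\le3\big(\mathbb E\Delta^2+\mathbb E\|\Gamma-1\|_\infty^2+\mathbb E\langle\mathsf Gg,\rho\rangle^2\big)\lesssim\delta.$$

This bound does not involve the experiment.

The Gaussian logarithmic Sobolev inequality [18] states that $\mathrm{KL}(p\|\hat p)\le\frac12\int|\Sigma^{1/2}\nabla\log(p/\hat p)|^2p$. Summing over the $r\lesssim1$ columns, we obtain

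$$\mathbb E\,\mathrm{KL}(p\|\hat p)\lesssim\delta_j,\qquad\text{and so}\qquad\mathbb E\,\mathrm{KL}(p\|\hat p)\le C\delta_j^{1/2}.\tag{A.18}$$

For the last layer, put $B'=B-B_J$. Interpolation bounds $\mathcal C_J^{1/2}:L^2\to H^4$ by $C\delta_J^{1-4/s}\le C\delta_J^{3/4}$. Hence $\mathbb E\|B'\|_2^k\le C_k\delta_J^{3k/4}$ for every $k$. Lemma A.1 and $\Lambda\delta_J\le1$ now give

$$\mathbb E|\mathcal G(B)-\mathcal G(B_J)|^2\le C\delta_J^{1/2},\qquad\mathbb E|\mathcal G(B)-\mathcal G_J(B)|^2\le C\delta_J^2.\tag{A.19}$$

Half of the second expectation is the average KL divergence between the true and linearised joint laws of $(B,y)$ given $B_J$. It therefore bounds the average divergence between the two conditional laws of $B$.

Given $B_j$, the earlier layers are independent of the later layers and of $y$. The chain rule for KL divergence and $\sum_j\delta_j^{1/2}\le C\delta_0^{1/2}$ prove (4.1). The first draw adds $I(B_0;y)\le I(B_0;B)=I_0$, which proves (4.2). ∎

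**Proof of Theorem 4.2.** The stationary acceptance rate is

$$\iint\min(w,w')\,d\hat\psi^y\,d\hat\psi^y\ge\Big(\int\min(w,1)\,d\hat\psi^y\Big)^2\ge\tfrac14e^{-2\mathrm{KL}(\psi^y\|\hat\psi^y)},$$

by the Bretagnolle–Huber inequality [19, Lemma 2.6]. Jensen's inequality and (4.2) prove the first claim.

For the second, couple the chain to a stationary copy using common proposals and common uniform variables, as in [20]. When the copy with the larger weight accepts, both accept and they meet. Until then, that copy stays in place and keeps the larger weight. From a state with weight at most $\bar w$, the acceptance probability is at least $\psi^y(w\le\bar w)/\bar w$. Since $\hat\psi^y(w>\bar w)\le1/\bar w$, we obtain

$$\|\psi_k^y-\psi^y\|_{\rm TV}\le1/\bar w+2\psi^y(w>\bar w)+e^{-k/(2\bar w)}.\tag{A.20}$$

Here we may assume $\psi^y(w>\bar w)\le\frac12$, as the bound is otherwise trivial.

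Factor $w=w_0w_1$, where $w_0$ is the density ratio for $B_0$ and $w_1$ is the conditional ratio. The function $\log x-1+1/x$ is nonnegative, and it is at least $1/e$ for $x\ge e$. Its expectation at $x=w_1$ is the left side of (4.1). Thus $\mathbb P(w_1>e)\le C\delta_0^{1/2}$.

By Jensen's inequality, $\mathbb Ew_0^{1/2}$ can only increase if the observation $y$ is replaced by $B$. For a bivariate Gaussian with correlation $\varrho$, the logarithm of the ratio of joint to product density has the law of

$$-\tfrac12\log(1-\varrho^2)+\tfrac\varrho2(N_1^2-N_2^2),$$

with $N_1,N_2$ independent standard normals. For the $k$-th coefficients of $B_0$ and $B$, with $\mu_k>\delta_0$, we have $1-\varrho^2=\delta_0^2/\mu_k^2$. Therefore

$$\mathbb Ew_0^{1/2}\le\prod_{\mu_k>\delta_0}\Big(\frac{4\mu_k}{3\delta_0}\Big)^{1/2}\le\exp(C\delta_0^{-3/s}).$$

It follows that $\mathbb E\,\psi^y(w>\bar w)\le C\delta_0^{1/2}+\bar w^{-1/2}\exp(C\delta_0^{-3/s})$. Take $\delta_0$ to be a small multiple of $\varepsilon^2$, and $\log\bar w$ to be a large multiple of $\varepsilon^{-3/m}$. Then (A.20) gives the claim for $k\ge2\bar w\log(4/\varepsilon)$. ∎

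**Proof of Theorem 4.3.** By the chain rule,

$$I(B;y)=I(B_0;y)+\sum_{j<J}I(B_{j+1};y\mid B_j)+I(B;y\mid B_J).$$

The first term lies in $[0,I_0]$. Comparing the law of $y$ with $N(\mathcal G(B_J),I)$ bounds the last term by half the first expectation in (A.19).

For $j<J$, let $\hat s_1,\dots,\hat s_r$ be the scores (A.17) for the columns of $\Sigma^{1/2}$. Inserting the Gaussian density $\hat p$ gives

$$I(B_{j+1};y\mid B_j)=\mathbb E\,\mathrm{KL}(p\|\hat p)-\tfrac12\mathbb E\log\det\Sigma+\tfrac12\sum_{i\le r}(1-\mathbb E\hat s_i^2).$$

We have $-\log\det\Sigma=\log(\det S_{j,j}/\det S_{j,j+1})$, because both sides are twice the mutual information of $\alpha$ and $y$ in the linearised model.

By (A.16), $\langle g,\Xi\rangle-\langle\mathsf Gg,\epsilon\rangle$ is standard normal. The remaining term of (A.17) has second moment $\lesssim\delta_j$, so $|\mathbb E\hat s_i^2-1|\lesssim\delta_j^{1/2}$. Together with (A.18), this shows that layer $j$ contributes an error of at most $C\delta_j^{1/4}$. Summing over $j$ completes the proof. ∎

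**Proof of Proposition 4.4.** Take nonzero, nonnegative $h_1,h_2\in C_c^\infty(\Omega)$, supported in small discs over disjoint time intervals before $z_1$. Write $B=\theta_1h_1+\theta_2h_2+B^\perp$, where $\theta$ is a nondegenerate Gaussian vector, continuous and linear in $B$, and independent of $B^\perp$.

Conditioning a Gaussian measure on $B^\perp$ gives a Gaussian measure. By the chain rule and Fatou's lemma, we may therefore fix $B^\perp$, the true value $\theta^*$ and the noise $\epsilon_1$. It suffices to show that the KL divergence from $\pi_{\sigma_1}=\mathrm{Law}(\theta\mid y,B^\perp)$ to the set of planar Gaussians tends to infinity.

The Feynman–Kac formula gives $F(\theta):=u(B)(z_1)=\int e^{\theta\cdot x}\,d\mathfrak m(x)$, where $\mathfrak m$ is a finite measure with compact support in $[0,\infty)^2$. It charges both positive half-axes, since a path can visit either disc and miss the other. So $F$ is strictly convex, and $\partial_{\theta_1}F\ge c'e^{-C|\theta|}$ for some $c'>0$.

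In the coordinates $(F,\theta_2)$, dominated convergence shows that $\pi_{\sigma_1}$ converges weakly to an atomless probability measure $\pi_0$ on the curve $\{F=F(\theta^*)\}$.

Suppose the divergences to some Gaussians stay bounded along a sequence. Those Gaussians give a fixed ball a mass bounded away from zero, so their means and covariances are bounded. A subsequence converges weakly to a Gaussian $\mathsf N$, and lower semicontinuity of KL divergence gives $\pi_0\ll\mathsf N$. This is impossible, because the curve is Lebesgue-null and meets every line in at most two points. ∎
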